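# A Short Proof of the Limit Theorem for Private Federated Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated statistical learning, several sites estimate a common parameter without pooling their records. Heo et al. (2026) let each remote site release noisy copies of its maximum likelihood estimate (MLE), and combine these copies with an algorithm called INFEMBLER. Their main theorem gives the limiting distribution of the combined estimator. We prove this theorem at full strength from one elementary matrix inequality, the law of large numbers, and Slutsky's theorem. Their efficiency theorem is a special case of the same argument. We also prove their privacy guarantee from a single Gaussian integral, with the original noise level, for all $\epsilon\le2$, and for $\epsilon\le4$ under mild conditions. Some restriction on $\epsilon$ is necessary, since the unrestricted privacy statement is false.

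## 1 INTRODUCTION

Federated learning allows institutions to fit a joint model while each keeps its own data. An efficient combination of their local estimates weights each one by its Fisher information. Under differential privacy (DP), neither the estimates nor the weights can be sent exactly.

Heo et al. (2026) transmit both at once, through Gaussian copies of the local MLE whose covariance is proportional to the inverse information. INFEMBLER recovers the weights by solving a nonlinear matrix equation. The central result of that paper, its Theorem 2, says that the solution converges to the zero of an explicit function $g$ and that the resulting estimator is asymptotically normal. We keep their theorem numbers throughout.

Their proof goes through the consistency theorem for Z-estimators (van der Vaart, 1998, Theorem 5.9). That theorem requires uniform convergence of the random estimating function and a well-separated zero of its limit. The proof checks pointwise convergence and infers uniqueness of the zero from concavity, so both requirements need further argument.

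**The main contribution** of this paper is a proof that bypasses this theory. By examining the two extreme eigenvalues of a positive definite matrix $X$ relative to the zero of $g$, we bound the error of $X$ directly by its residual $g(X)$. The bound holds on the whole positive definite cone, so the estimating equation has to be evaluated at one point only, the estimator itself. No uniform convergence, concavity, differentiation, or contraction argument is used. Uniqueness of the zero is the case of zero residual, and Theorem 3 needs no separate analysis.

**A second contribution** concerns the privacy statement, Theorem 1. Its original proof chains the Gaussian mechanism with a dilation lemma derived from chi-square tail bounds. The lemma is proved for scalar dilations but applied to a matrix, and the chaining gives the additive term $(1+e^{\epsilon/2})\delta/2$ rather than $\delta$. We treat mean and covariance together in one integral. We cannot prove the statement for every $\epsilon$, because it fails for large $\epsilon$ (Remark 1). Our range includes every $\epsilon$ for which the classical Gaussian mechanism theorem used in the original proof applies, namely $\epsilon/2<1$ (Dwork and Roth, 2014).

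### 1.1 Related Works

The function $g$ appears earlier in Theorem 3 of Chang et al. (2022), which treats linear regression with noise-free MLEs; we have not examined the proof in their supplement. For the general theorem, the only earlier proof we know is that of Heo et al. (2026).

The equation $g(X)=0$ defines a matrix mean of the kind studied by Lim and Pálfia (2012), Hiai (2017), and Kim and Mer (2024). Hiai's work is closest to our Lemma 1: it obtains existence by monotone iteration, and uniqueness and comparison from monotonicity and scaling. The same two properties underlie the interference functions of Yates (1995), which Couillet et al. (2012) applied to scatter estimation. We borrow this idea and use the central site's constant term to turn it into an explicit error bound.

Smooth sensitivity is due to Nissim et al. (2007). Gaussian noise with a data-dependent scale has been analyzed through Rényi divergence (Mironov, 2017) by Bun et al. (2018) and Papernot et al. (2018) in one dimension, and by Hendrikx et al. (2024) for isotropic vectors. Our privacy proof follows their approach and ends with the conversion inequality of Canonne et al. (2020, Proposition 12). Everything we use from these works is proved below.

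## 2 METHOD

This section recalls the procedure of Heo et al. (2026). We write $X\preceq Y$ when $Y-X$ is positive semidefinite and $X\prec Y$ when it is positive definite. Norms are Euclidean for vectors and spectral for matrices.

### 2.1 Noisy MLE Copies

The parameter dimension $p$ and the number of sites $M$ are fixed. Site $m$ has $n_m$ observations, MLE $\boldsymbol\theta_m$, and empirical Fisher information $F_m\succ0$. Put $N=\sum_m n_m$. Site 1 performs the analysis, and each site $m\ge2$ sends it

$$
\widetilde{\boldsymbol\theta}_{mk}=\boldsymbol\theta_m+\psi_m^{1/2}F_m^{-1/2}\mathbf z_{mk},\qquad k=1,\dots,K_m. \tag{1}
$$

Here $\psi_m>0$, and the $\mathbf z_{mk}$ are standard Gaussian vectors, independent of each other and of the data.

### 2.2 Information Assembler

For $m\ge2$, define

$$
\overline{\boldsymbol\theta}_m=\frac1{K_m}\sum_k\widetilde{\boldsymbol\theta}_{mk},\qquad
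W_m=\frac1{\psi_m}\sum_k(\widetilde{\boldsymbol\theta}_{mk}-\overline{\boldsymbol\theta}_m)(\widetilde{\boldsymbol\theta}_{mk}-\overline{\boldsymbol\theta}_m)^T,\qquad
w_m=\frac{K_m}{K_m+\psi_m}.
$$

Set $\overline{\boldsymbol\theta}_1=\boldsymbol\theta_1$, $w_1=1$, and $\widehat F_1=F_1$. INFEMBLER is an expectation-maximization iteration run to convergence. Writing $\mathbf r_m=\widehat{\boldsymbol\theta}-\overline{\boldsymbol\theta}_m$, its output has $\widehat F\succ0$ and satisfies

$$
\widehat F_m=(n_m+K_m)\big(\widehat F^{-1}+W_m+w_m\mathbf r_m\mathbf r_m^T\big)^{-1},\qquad m\ge2, \tag{2}
$$

$$
\widehat F=\frac{1}{N+p+1}\sum_{m\ge1}\widehat F_m,\qquad
\widehat{\boldsymbol\theta}=\Big(\sum_{m\ge1}w_m\widehat F_m\Big)^{-1}\sum_{m\ge1}w_m\widehat F_m\overline{\boldsymbol\theta}_m. \tag{3}
$$

The limit theorems below hold for any measurable choice of such a solution.

## 3 THEORETICAL PROPERTIES

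The proofs are in Appendix A. The privacy and asymptotic arguments are independent of each other.

### 3.1 Differential Privacy

Consider one site releasing a fixed number $K$ of copies. In this subsection, subscripts index its possible datasets. Dataset $D_i$ has size $n_i$, MLE $\boldsymbol\theta_i$, and normalized information $J_i=F_i/n_i\succ0$. We write $D_0\sim D_1$ when the two differ by the addition or removal of one record.

**Definition 1** (Heo et al., 2026). *The modified local sensitivity and the length of a directed edge are*

$$
S(D_0)=\sup_{D_1\sim D_0}\|J_0^{1/2}(\boldsymbol\theta_0-\boldsymbol\theta_1)\|,\qquad
d_\beta(D_0,D_1)=\beta-\tfrac12\log\|J_0J_1^{-1}\|.
$$

*The modified smooth sensitivity is*

$$
S^*(D_0)=\sup_{j\ge0,\ D_0\sim\cdots\sim D_j}S(D_j)\,e^{-\sum_{l=1}^jd_\beta(D_{l-1},D_l)}.
$$

For $\epsilon>0$ and $0<\delta<1$, their calibration is

$$
\alpha=\frac{\epsilon}{2\sqrt{2\log(2.5/\delta)}},\qquad
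\beta=\frac{\epsilon}{4\sqrt{pK\log(2/\delta)}+4\log(2/\delta)},\qquad
\psi_i=\frac{n_iKS^*(D_i)^2}{\alpha^2}. \tag{4}
$$

We take $0<S^*<\infty$, so that (4) defines a valid noise level.

**Theorem 1.** *Suppose that either (a) $\epsilon\le2$, or (b) $\epsilon\le4$, $\delta\le1/10$, and $pK\ge2$. Let $P_i$ be the joint law of the $K$ copies released from $D_i$ under (4). For all $D_0\sim D_1$ and all Borel sets $B\subset\mathbb R^{p\times K}$,*

$$
P_1(B)\le e^\epsilon P_0(B)+\delta.
$$

Case (b) covers the choice $\epsilon=4$, $\delta=1/n$ in the real data analyses of Heo et al. (2026).

**Remark 1.** The conclusion fails for large $\epsilon$. Take $p=K=1$ and fit the model $\mathcal N(\theta,1)$ to nonempty datasets with records in $[0,1]$. Then $J_i=1$, $d_\beta=\beta$, and $S\le1/2$ everywhere. The neighbors $D_0=\{0\}$ and $D_1=\{0,1\}$ therefore both have $S^*=1/2$. Their outputs are Gaussian with means $0$ and $1/2$ and common variance $1/(4\alpha^2)$. For $B=[1/2,\infty)$,

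$$
P_1(B)-e^\epsilon P_0(B)\ge\tfrac12-e^{\epsilon-\alpha^2/2}.
$$

For any fixed $\delta<1/2$, this exceeds $\delta$ once $\epsilon$ is large. The classical Gaussian calibration has the same limitation (Balle and Wang, 2018).

### 3.2 Asymptotic Properties

Subscripts again index sites, and $\boldsymbol\theta_0$ is the true parameter. All limits are taken as $N\to\infty$.

**Assumption 1.** *The vectors $\sqrt{n_m}(\boldsymbol\theta_m-\boldsymbol\theta_0)$, $1\le m\le M$, converge jointly in distribution to independent $\mathcal N(\mathbf0,\mathcal I_m^{-1})$ vectors, where $\mathcal I_m\succ0$.*

**Assumption 2.** *For every $m$, $F_m/n_m\to_p\mathcal I_m$.*

The third assumption of Heo et al. (2026), a common bound on the eigenvalues of the $\mathcal I_m$ from above and below, is automatic for fixed $M$.

Given $\alpha_m>0$ and $\gamma_m\in(0,\infty]$, put $\tau_m=\gamma_m/(1+\gamma_m)$, with $\tau_m=1$ when $\gamma_m=\infty$. For $X\succ0$, define

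$$
H_m(X)=\big((1-\tau_m)X^{-1}+\tau_m\mathcal I_m^{-1}\big)^{-1},\qquad
g(X)=\alpha_1\mathcal I_1+\sum_{m\ge2}\alpha_mH_m(X)-X.
$$

For finite $\gamma_m$ we have $H_m(X)=(1+\gamma_m)(X^{-1}+\gamma_m\mathcal I_m^{-1})^{-1}$, so $g$ is the function in their Theorem 2.

**Lemma 1** (The residual bounds the error). *The function $g$ has a unique positive definite zero $\mathcal I_0$. For every $X\succ0$ and $\eta\ge0$,*

$$
-\eta\,\alpha_1\mathcal I_1\preceq g(X)\preceq\eta\,\alpha_1\mathcal I_1
\quad\Longrightarrow\quad
(1-\eta)\mathcal I_0\preceq X\preceq(1+\eta)\mathcal I_0.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $n_m/N\to\alpha_m>0$ for all $m$. For $m\ge2$, let $K_m/n_m\to\gamma_m\in(0,\infty]$ and $\psi_m/K_m\to_p0$. Then*

$$
\text{(i)}\ \ \widehat F\to_p\mathcal I_0,\qquad
\text{(ii)}\ \ \sqrt N(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\to_d\mathcal N(\mathbf0,\mathcal I_0^{-1}\mathcal I_*\mathcal I_0^{-1}),
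$$

*where $\mathcal I_*=\sum_{m\ge1}\alpha_mG_m\mathcal I_m^{-1}G_m$, with $G_1=\mathcal I_1$ and $G_m=H_m(\mathcal I_0)$ for $m\ge2$.*

The noise levels $\psi_m$ may depend on the data, as they do in (4). Finite and infinite values of $\gamma_m$ may occur together.

**Theorem 3.** *If $\gamma_m=\infty$ for all $m\ge2$ in Theorem 2, then $\widehat F\to_p\mathcal I_0=\sum_{m\ge1}\alpha_m\mathcal I_m$ and $\sqrt N(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\to_d\mathcal N(\mathbf0,\mathcal I_0^{-1})$.*

**Remark 2.** The original proof bounds $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|$ by $\max_m\|\overline{\boldsymbol\theta}_m-\boldsymbol\theta_0\|$ because $\widehat{\boldsymbol\theta}$ is a weighted average. Matrix weights do not give this bound. The weights $\operatorname{diag}(9,1)$ and $\operatorname{diag}(1,9)$ average the unit vectors $(1,0)$ and $(0,1)$ to $(0.9,0.9)$, whose norm exceeds 1. We bound the weights instead.

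## 4 CONCLUSION

The limit theory of INFEMBLER rests on the exact information $F_1$ held by the central site. In the sample, this term keeps the total weight away from zero. In the limit, it supplies the strict inequality that turns a small residual into a small error. The privacy guarantee holds with its original constants in the ranges of Theorem 1. We have not determined the largest range of $\epsilon$ in which it holds.

## A Proofs

### A.1 Differential Privacy

*Proof of Theorem 1.* **Reduction to independent coordinates.** Write $S_i=S^*(D_i)$. Each copy from $D_i$ has covariance $\Sigma_i=K\alpha^{-2}S_i^2J_i^{-1}$. The path of length zero gives $S_0\ge\|J_0^{1/2}(\boldsymbol\theta_1-\boldsymbol\theta_0)\|$. Prefixing $D_0$ to the paths that start at $D_1$ gives $S_0\ge e^{-\beta}\|J_0J_1^{-1}\|^{1/2}S_1$. These two inequalities say that

$$
K\|\Sigma_0^{-1/2}(\boldsymbol\theta_1-\boldsymbol\theta_0)\|^2\le\alpha^2,\qquad
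\|\Sigma_0^{-1}\Sigma_1\|\le e^{2\beta}.
$$

By symmetry $\|\Sigma_1^{-1}\Sigma_0\|\le e^{2\beta}$, so the eigenvalues of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ lie in $[e^{-2\beta},e^{2\beta}]$. Put $q=pK$. After an invertible affine change of coordinates,

$$
P_0=\mathcal N(\mathbf0,I_q),\qquad
P_1=\bigotimes_{j=1}^q\mathcal N(a_j,e^{2b_j}),\qquad
\sum_ja_j^2\le\alpha^2,\quad|b_j|\le\beta.
$$

Let $f_0$ and $f_1$ be the densities.

**The Gaussian integral.** Let $\omega=1+\lambda>1$ satisfy $2\omega\beta<1$. Put $v(b)=\omega-\lambda e^{2b}$ and $h(b)=-\lambda b-\frac12\log v(b)$. For $|b|\le\beta$, the inequality $e^{-2|b|}\ge1-2|b|$ gives

$$
v(b)\ge(1-2\omega\beta)\max(1,e^{2b}),\qquad
|e^{2b}-1|\le2|b|\max(1,e^{2b}).
$$

Since $h(0)=0$ and $h'(b)=\lambda\omega(e^{2b}-1)/v(b)$, we have $h(b)\le\lambda\omega b^2/(1-2\omega\beta)$. Completing the square in each coordinate yields

$$
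R:=\frac1\lambda\log\int f_1^\omega f_0^{-\lambda}
=\sum_j\Big(\frac{h(b_j)}\lambda+\frac{\omega a_j^2}{2v(b_j)}\Big)
\le\frac{\omega(q\beta^2+\alpha^2/2)}{1-2\omega\beta}. \tag{5}
$$

Over $r>0$, the function $(r-1)r^{-\omega}$ is largest at $r=\omega/\lambda$. Its value there is $(1-\lambda/\omega)(1-1/\omega)^\lambda\le e^{-2\lambda/\omega}$. Taking $r=e^{-\epsilon}f_1/f_0$, we obtain

$$
P_1(B)-e^\epsilon P_0(B)=\int_Be^\epsilon f_0\,(r-1)\le e^{\lambda(R-\epsilon-2/\omega)}. \tag{6}
$$

**Choice of the exponent.** Put $L=\log(2/\delta)$. Take $\kappa=0.81$ in case (a), where $L>\log2$, and $\kappa=2.31$ in case (b), where $L\ge\log20$ and $q\ge2$. In both cases,

$$
\tfrac34\epsilon\le\kappa+\log2,\qquad
\kappa\le\sqrt{qL},\qquad
\kappa+2\kappa^2/L\le6.
$$

Set $u=L+\kappa$, $s=L+\sqrt{qL}\ge u$, and $\omega=4u/(3\epsilon)>1$. Then $\beta=\epsilon/(4s)$, so $2\omega\beta=2u/(3s)<1$. Also,

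$$
q\beta^2+\frac{\alpha^2}2\le\frac{\epsilon^2}{16L}\big(1+(1-L/s)^2\big).
$$

Substituting in (5) gives

$$
R\le\frac{\epsilon u}{4L}\cdot\frac{1+(1-L/s)^2}{1+2(1-u/s)}
\le\frac{\epsilon u}{4L}\big(1+(1-L/u)^2\big)
=\frac\epsilon4\Big(1+\frac{\kappa+2\kappa^2/L}{u}\Big)
\le\frac\epsilon4+\frac2\omega.
$$

The second inequality uses $(1-L/s)^2-(1-L/u)^2\le2(L/u-L/s)\le2(1-u/s)$. The right side of (6) is therefore at most

$$
e^{-3\lambda\epsilon/4}=e^{-u+3\epsilon/4}\le2e^{-L}=\delta.\qquad\square
$$

### A.2 Asymptotic Properties

*Proof of Lemma 1.* Write $g(X)=A+H(X)-X$, where $A=\alpha_1\mathcal I_1\succ0$ and $H=\sum_{m\ge2}\alpha_mH_m$. Inversion reverses the order of positive definite matrices. Hence $H$ is increasing, $H_m(X)\preceq\mathcal I_m/\tau_m$, and $H(cX)\preceq cH(X)$ for $c\ge1$, with the reverse inequality for $0<c\le1$.

The sequence $X_0=A$, $X_{j+1}=A+H(X_j)$ is increasing and bounded. Its limit $\mathcal I_0\succeq A$ is a zero of $g$.

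Now suppose $-\eta A\preceq g(X)\preceq\eta A$. Let $c$ be the least number with $X\preceq c\mathcal I_0$. If $c>1+\eta$, then

$$
X\preceq(1+\eta)A+H(c\mathcal I_0)\prec cA+cH(\mathcal I_0)=c\mathcal I_0,
$$

contradicting minimality. Likewise, let $c'>0$ be the greatest number with $X\succeq c'\mathcal I_0$. If $c'<1-\eta$, then

$$
X\succeq(1-\eta)A+H(c'\mathcal I_0)\succ c'A+c'H(\mathcal I_0)=c'\mathcal I_0,
$$

contradicting maximality. This proves the implication, and $\eta=0$ gives uniqueness. $\square$

*Proof of Theorem 2.* For $m\ge2$, put $t_m=K_m/(n_m+K_m)$ and $C_m=n_mW_m/K_m$. By (1), $C_m$ is the sample covariance of the $\mathbf z_{mk}$, multiplied on both sides by $(F_m/n_m)^{-1/2}$. Also, $\overline{\boldsymbol\theta}_m-\boldsymbol\theta_m$ is $(\psi_m/K_m)^{1/2}F_m^{-1/2}$ times a standard Gaussian vector. Since $K_m\to\infty$, the hypotheses and the law of large numbers give

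$$
t_m\to\tau_m,\qquad w_m\to_p1,\qquad C_m\to_p\mathcal I_m^{-1},\qquad
\overline{\boldsymbol\theta}_m=\boldsymbol\theta_m+o_p(N^{-1/2}). \tag{7}
$$

Equation (2) reads

$$
(\widehat F_m/n_m)^{-1}=(1-t_m)\big(\widehat F^{-1}+w_m\mathbf r_m\mathbf r_m^T\big)+t_mC_m. \tag{8}
$$

Keep only the last term in (8), and only the central site's term in the two sums of weights in (3). With probability tending to one,

$$
\widehat F_m/n_m\preceq(t_mC_m)^{-1},\qquad
\widehat F^{-1}\preceq(N+p+1)F_1^{-1},\qquad
\Big(\sum_m\frac{w_m\widehat F_m}N\Big)^{-1}\preceq NF_1^{-1}.
$$

All three bounds are $O_p(1)$. Thus every factor on the right of

$$
\sqrt N(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)
=\Big(\sum_m\frac{w_m\widehat F_m}N\Big)^{-1}\sum_m\frac{w_m\widehat F_m}N\,\sqrt N(\overline{\boldsymbol\theta}_m-\boldsymbol\theta_0) \tag{9}
$$

is $O_p(1)$, and so $\mathbf r_m=o_p(1)$.

Now (7) and (8) give $(\widehat F_m/n_m)^{-1}=H_m(\widehat F)^{-1}+o_p(1)$. Both $\widehat F_m/n_m$ and $H_m(\widehat F)\preceq\mathcal I_m/\tau_m$ are $O_p(1)$, so the identity $U-V=U(V^{-1}-U^{-1})V$ yields

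$$
\widehat F_m/n_m=H_m(\widehat F)+o_p(1),\qquad m\ge2. \tag{10}
$$

Substituting (10) and $F_1/n_1\to_p\mathcal I_1$ in the first equation of (3) gives $g(\widehat F)=o_p(1)$. Lemma 1 with $\eta=\|g(\widehat F)\|/\lambda_{\min}(\alpha_1\mathcal I_1)$ proves (i).

By (i), (10), and Assumption 2, the weights $w_m\widehat F_m/N$ in (9) converge in probability to $\alpha_mG_m$. These limits sum to $\mathcal I_0$ because $g(\mathcal I_0)=0$. By (7) and Assumption 1, the vectors $\sqrt N(\overline{\boldsymbol\theta}_m-\boldsymbol\theta_0)$ converge jointly to independent $\mathcal N(\mathbf0,\alpha_m^{-1}\mathcal I_m^{-1})$ vectors. Slutsky's theorem applied to (9) proves (ii). $\square$

*Proof of Theorem 3.* Here $\tau_m=1$, so $H_m$ is the constant $\mathcal I_m$. Hence $\mathcal I_0=\mathcal I_*=\sum_{m\ge1}\alpha_m\mathcal I_m$ in Theorem 2. $\square$
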